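\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cenc}{c_{\mathrm{enc}}}
\newcommand{\cdec}{c_{\mathrm{dec}}}
\newcommand{\qbar}{\bar q}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{One Sign Flip Hides Codebook Disagreement\\ from a VAE's Training Report}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent of a variational autoencoder (VAE) is often assigned two discrete
codes, one on the encoder side and one on the decoder side.
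\citet{hayashi2026perfect} proved that the usual training diagnostics, even
together with all latent moments below a prescribed degree, cannot tell whether
these codes always coincide or never do.  His proof uses two constructions, an
item-by-item evaluation of the diagnostics, and a lemma on circular harmonics.
We give a simpler proof of the whole theorem.  We take one VAE with a standard
Gaussian prior and change the sign of one latent coordinate.  The likelihood
terms survive because the prior is symmetric.  The moments survive because any
of $m$ coordinates could have been flipped with the same effect, and a monomial
of degree below $m$ misses one of them.  The product of the $m$ coordinates
changes sign, so the threshold is sharp.  The same pair also determines exactly
how much agreement can be hidden when the codes share a non-uniform histogram.
\end{abstract}

\section{Introduction}
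\label{sec:intro}

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$w_1<0$} & \multicolumn{1}{c}{$w_1>0$}\\
\cline{2-3}
$w_2>0$ & $C^2$: codes differ & $C^1$: codes agree\\
\cline{2-3}
$w_2<0$ & $C^1$: codes agree & $C^2$: codes differ\\
\cline{2-3}
\end{tabular}
\caption{\textbf{Either reflection turns the first encoder into the second, so
a statistic must depend on both coordinates to separate them.}  The witness at
$m=2$.  Each quadrant of the $(w_1,w_2)$ plane is marked with the configuration
that encodes into it.  For general $m$ the quadrants become orthants, sorted by
the sign of $w_1\cdots w_m$.}
\label{fig:concept}
\end{figure}

A system that uses a VAE \citep{kingma2014auto} as a discrete interface labels
each latent twice: once when it stores the latent, and once when it interprets
it.  The probability that the two labels are equal is called their
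\emph{agreement}.  One might hope to infer it from what is logged during
training, such as the evidence lower bound (ELBO), the latent statistics and
the code frequencies.  The invisibility theorem of
\citet[Theorem~1]{hayashi2026perfect} rules this out.

That theorem has three parts.  Part~(I) gives two VAEs with equal diagnostics
and agreements one and zero.  Part~(I$'$) makes their posterior means equal as
well, and matches their moments up to a sharp threshold $m$.  Part~(II) says
that a symmetry of the prior preserves the likelihood terms while it may move
agreement.  The original proof, the only one we know of, treats them
separately.  For (I) it evaluates each diagnostic on a grid.  For (I$'$) it
builds a second pair on a product of annuli with interleaved sectors, and
expands the moments in circular harmonics.  Part~(II) is a change of variables
that neither construction uses.

In this work, we obtain (I) and (I$'$) by applying (II) to a single reflection.
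The decoder-side code checks the sign of a product $w_1\cdots w_m$ of latent
coordinates and misreads the latent when that sign is negative.  The first VAE
encodes only where the product is positive, and the second is its mirror image
in $w_1$.  The second encoder is then also the mirror image of the first in
every other $w_k$ (Figure~\ref{fig:concept}).  This observation replaces the
harmonic analysis.

\paragraph{Contributions.}
\begin{itemize}
\item We prove all three parts of the invisibility theorem with one witness.
No rate, likelihood or entropy is evaluated, and the only moments computed are
the separating ones (Theorem~\ref{thm:main}, Appendix~\ref{app:proof}).
\item We give the separating moments in closed form for every codebook size $K$
and every $m$.  The original argues from the phase of the $m$-th harmonic and
exhibits such moments numerically for $K\in\{2,3\}$ and $m\in\{3,4,5\}$.
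\item We show that the argument also runs in three latent dimensions, and we
use it to answer a question on non-uniform histograms that the original leaves
open (Propositions~\ref{prop:dim} and~\ref{prop:ties}).
\end{itemize}

\section{Setup: configurations and their reports}
\label{sec:setup}

The definitions are those of \citet{hayashi2026perfect}.  Fix a prior $p$ on a
latent space $\cZ$, and let $[K]=\{1,\dots,K\}$.  A \emph{configuration} $C$
consists of a data law $\cD$, an encoder $q(\cdot\mid x)$, a decoder likelihood
$p(x\mid z)$, and measurable code maps $\cenc,\cdec:\cZ\to[K]$.  Its aggregate
posterior is $\qbar=\E_{x\sim\cD}\,q(\cdot\mid x)$, and its \emph{table} and
\emph{agreement} are
\[
T(i,j)=\qbar(\cenc=i,\ \cdec=j),\qquad
\cA(C)=\qbar(\Agr),\quad\text{where }\Agr=\{\cenc=\cdec\}.
\]

\begin{definition}[Marginal package]\label{def:package}
The package $M(C)$ lists the following.
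\begin{itemize}
\item[(m1)] The reconstruction term $\E_{q(z\mid x)}\log p(x\mid z)$ of each
example.
\item[(m2)] The rate $\KL(q(\cdot\mid x)\Vert p)$ of each example.
\item[(m3)] The generative law $p(x)=\int p(x\mid z)\,p(dz)$ and, for each
example, $\log p(x)$, the ELBO (reconstruction minus rate) and the gap
($\log p(x)$ minus the ELBO).
\item[(m4)] The information $I(x;z)=\E_x\KL(q(\cdot\mid x)\Vert\qbar)$ and the
active-unit statistics $\mathrm{AU}_k=\mathrm{Var}_x\,\E[z_k\mid x]$.
\item[(m5)] The row sums and column sums of $T$ (the two code histograms), with
their entropies and support sizes.
\item[(m6)] The value of every function of $T$ that is invariant under
permuting the rows and, separately, the columns.
\item[(m7)] The agreement under the prior, $p(\Agr)$.
\end{itemize}
\end{definition}

A \emph{symmetry} is a bijection $\tau$ of $\cZ$ such that $\tau$ and
$\tau^{-1}$ are measurable and $\tau_\#p=p$.  It turns $C$ into the
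configuration $C_\tau$ with encoder $\tau^{-1}_\#q(\cdot\mid x)$ and decoder
$p(x\mid\tau z)$.  The data law and the code maps stay as they were.

\section{Invisibility by reflection}
\label{sec:main}

\begin{theorem}[Invisibility; \citealp{hayashi2026perfect}]\label{thm:main}
\leavevmode

\noindent\textbf{(I) Equal packages.}
Let $K\ge2$.  There are configurations $C^1$ and $C^2$ with a common data law,
prior and pair of code maps such that
\[
M(C^1)=M(C^2),\qquad \cA(C^1)=1,\qquad \cA(C^2)=0 .
\]
In both, reconstruction is perfect and the encoder is the exact posterior.

\smallskip\noindent\textbf{(I$'$) Equal moments below a sharp threshold.}
For any $m\ge2$, independently of $K$, the pair can be chosen with three
further properties.
\begin{itemize}
\item[(N1)] Each example has the same posterior mean in $C^1$ and $C^2$.
\item[(N2)] The two aggregate posteriors give the same mean to every monomial
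whose degree in the coordinates read by $\cdec$ is below $m$, whatever its
degree in the other coordinates.
\item[(N3)] Explicit cross moments of degree $m$ in the coordinates read by
$\cdec$ differ.
\end{itemize}

\noindent\textbf{(II) Symmetries.}
For any configuration $C$ and any symmetry $\tau$, the configurations $C$ and
$C_\tau$ have the same (m1)--(m3), for every $x$, and the same $I(x;z)$.  They
have the same $\mathrm{AU}_k$ if $\tau^{-1}$ is a translation on the support of
$\qbar$.  Moreover $\cA(C_\tau)=\qbar(\tau\Agr)$, so agreement changes exactly
when the net flow $\qbar(\tau\Agr\setminus\Agr)-\qbar(\Agr\setminus\tau\Agr)$
is nonzero.
\end{theorem}

\paragraph{The parity witness.}
Let $z=(u,v,w_1,\dots,w_m)\in\R^{m+2}$ have the standard Gaussian prior $p$,
and put $h=w_1\cdots w_m$.  Cut $\R$ into $K$ intervals of equal Gaussian mass,
and let $b:\R\to[K]$ return the index of the interval.  Let $\sigma$ be a
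permutation of $[K]$ without fixed points.  Define
\[
\cenc(z)=b(u),\qquad
\cdec(z)=\begin{cases}b(v)&\text{if }h\ge0,\\ \sigma(b(v))&\text{if }h<0,\end{cases}
\qquad
S_i^{\pm}=\{b(u)=b(v)=i,\ \pm h>0\}.
\]
The data space is $[K]\cup\{\bot\}$, and $\cD$ is uniform on $[K]$.  In $C^1$
the encoder is $q^1(\cdot\mid i)=p(\cdot\mid S_i^+)$, and the decoder outputs
$i$ on $S_i^+$ and $\bot$ outside all of these sets.  Let $\tau_k$ change the
sign of $w_k$, and set $C^2=(C^1)_{\tau_1}$.

Each $\tau_k$ is a symmetry, is its own inverse, and exchanges $S_i^+$ with
$S_i^-$.  Hence $C^2$ is $C^1$ with $S_i^-$ in place of $S_i^+$, and
\begin{equation}\label{eq:flip}
q^2(\cdot\mid i)=p(\cdot\mid S_i^-)=(\tau_k)_\#\,q^1(\cdot\mid i)
\qquad\text{for \emph{every} }k\in[m].
\end{equation}
Appendix~\ref{app:proof} proves (II) and then reads (I) and (I$'$) off this
identity.

\paragraph{Companions.}
The theorem places no condition on the latent dimension, but the original
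witness for (I$'$) has dimension four for every $m$.  Ours can be given a fixed
dimension too, by storing the $m$ signs as the binary digits of one coordinate
(Proposition~\ref{prop:dim}).  Changing only $\cD$ and $\sigma$ handles a
common histogram $\nu$ that is not uniform.  The largest difference in
agreement that the package can hide is then the total mass of the codes whose
frequency is tied with that of another code (Proposition~\ref{prop:ties}).  The
proof of Theorem~\ref{thm:main} uses neither proposition.

\section{Related work}
\label{sec:related}

Theorem~\ref{thm:main} is due to \citet{hayashi2026perfect}.  From that paper
we keep the device of encoding each example as the prior conditioned on a cell,
with non-data outputs elsewhere.  Our proof of (II) is the same change of
variables as his.  The contrast between a diagonal table and a deranged one
goes back to \citet[Proposition~4]{hayashi2026lost}.  That prior-preserving
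maps leave a latent-variable model observationally unchanged is well known from
work on identifiability
\citep{locatello2019challenging,khemakhem2020ivae,xi2023indeterminacy}, and
\citet{kumar2020implicit} study their effect on the ELBO.  Conditioning on the
sign of a product is the classical way to obtain $m$ dependent variables of
which any $m-1$ are independent; the case $m=3$ is usually credited to
Bernstein (see \citealp{stoyanov2013counterexamples}).  The digit version in
Proposition~\ref{prop:dim} is the partition of \citet{prouhet1851} into sets
with equal power sums (see \citealp{wright1949equal,allouche1999ubiquitous}).
What we add is to make the decoder-side code a parity check, so that one
symmetry matches the package and the moments while it reverses agreement.

\section{Conclusion}

A training report is unchanged by a reflection that takes agreement from one to
zero.  If the code maps detect that reflection only through the product of $m$
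signs, then the moments of degree below $m$ are unchanged as well.  These two
facts prove the invisibility theorem.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Symmetries: Part (II)}

If $z\sim q(\cdot\mid x)$, then $z'=\tau^{-1}z$ is a draw from the encoder of
$C_\tau$.

\emph{(m1)--(m3) and $I(x;z)$.}
The decoder of $C_\tau$ at $z'$ is $p(x\mid z)$, so reconstruction is
unchanged.  Pushing two laws forward by $\tau^{-1}$ preserves their KL
divergence: it composes their density ratio with $\tau$, and a ratio exists
afterwards only if one existed before.  Since $\tau^{-1}$ sends $p$ to $p$ and
$\qbar$ to the new aggregate posterior, the rate and $I(x;z)$ are unchanged.
So is $p(x)$, because $\int p(x\mid\tau z)\,p(dz)=\int p(x\mid z)\,p(dz)$.  The
ELBO and the gap are differences of unchanged terms.

\emph{Active units.}
Under the translation hypothesis, $z'-z$ is almost surely a fixed vector.  The
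posterior means shift by that vector, and their variances stay the same.

\emph{Agreement.}
We have $z'\in\Agr$ if and only if $z\in\tau\Agr$.  Thus
$\cA(C_\tau)=\qbar(\tau\Agr)$, and subtracting $\qbar(\Agr)$ gives the net
flow.\hfill$\square$

\subsection{The parity witness: Parts (I) and (I$'$)}
\label{app:witness}

Take the pair of Section~\ref{sec:main}; for (I) alone, any $m\ge2$ will do.
All moments are finite, since each encoder has a bounded density with respect
to the Gaussian prior.

\emph{(N1) and (N2).}
A monomial of degree below $m$ in $w$, and of any degree in $u$ and $v$, omits
some $w_k$.  It is therefore invariant under $\tau_k$, and by~\eqref{eq:flip}
it has the same mean under $q^1(\cdot\mid i)$ and $q^2(\cdot\mid i)$.  Since
$m\ge2$, this applies to each coordinate, which gives (N1).  Averaging over $i$
gives (N2), as $\cdec$ reads $(v,w)$.

\emph{(N3).}
The product $h$ is positive under $\qbar^1$ and negative under $\qbar^2$.  So
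$h$ and $u^2h$, both of degree $m$ in the coordinates read by $\cdec$, have
means of opposite signs in the two configurations.  Explicitly, under either
aggregate posterior $u$ is a standard Gaussian independent of $w$, and $|h|$
has its prior law, with mean $(\E_p|w_1|)^m$.  Both means therefore equal
$(2/\pi)^{m/2}$ in $C^1$ and $-(2/\pi)^{m/2}$ in $C^2$.

\emph{Agreement and the package.}
The code pair is $(i,i)$ on $S_i^+$ and $(i,\sigma(i))$ on $S_i^-$.  Hence
$\cA(C^1)=1$ and $\cA(C^2)=0$, and the two tables are permutation matrices
divided by $K$.  They have uniform row and column sums and differ by a
permutation of the columns, which gives (m5) and (m6).  Part~(II) gives
(m1)--(m3) and $I(x;z)$, and (N1) gives the rest of (m4).  Item (m7) depends
only on the prior and the code maps, which are shared.

\emph{Reconstruction and inference.}
In each configuration, the encoder at $i$ is the prior conditioned on the event
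that the decoder outputs $i$.  So it is the exact posterior, and its draws
decode to $i$ with probability one.\hfill$\square$

\subsection{Scope of the proof}

As in the original, the code maps are fixed and the pair is constructed rather
than trained.  The two maps read disjoint blocks of coordinates, and under the
prior they are independent and uniform, so $p(\Agr)=1/K$.  The equality
$M(C^1)=M(C^2)$ did not use the form of the decoder of $C^1$.  It therefore
persists if that decoder is replaced by any other, such as one with Gaussian
noise, and $C^2$ is again defined by reflection.  We do not treat the
certification results of \citet{hayashi2026perfect}.

\section{Proofs of the companions}
\label{app:companions}

\subsection{Three latent dimensions}

\begin{proposition}[Fixed dimension]\label{prop:dim}
For all $K,m\ge2$, Parts (I) and (I$'$) hold with $\cZ\subset\R^3$.
\end{proposition}

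\begin{proof}
Keep $u$ and $v$, and replace $w$ by one independent coordinate $t$, uniform on
$[-2^m,2^m)$.  There is a unique expansion
\[
t=r+\sum_{k=1}^m2^{k-1}s_k,\qquad r\in[-1,1),\quad s_k\in\{-1,1\},
\]
and under the prior $r,s_1,\dots,s_m$ are independent and uniform.  Put
$h=s_1\cdots s_m$, let $\tau_k$ change the sign of $s_k$, and define the pair as
before.  Then~\eqref{eq:flip} still holds, and only the moments need a new
check.

For $j<m$, every term in the expansion of $t^j$ omits some $s_k$.  This remains
true after multiplying by powers of $u$ and $v$, so~\eqref{eq:flip} gives (N1)
and (N2).  In $t^m$, the only term containing all $m$ signs is
$m!\,2^{m(m-1)/2}h$, and $h$ equals $1$ under $\qbar^1$ and $-1$ under
$\qbar^2$.  Under both laws $u$ is a standard Gaussian independent of $t$.  So
the means of $u^2t^m$ differ by $2\cdot m!\,2^{m(m-1)/2}$, which is (N3).
\end{proof}

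\subsection{Non-uniform histograms}

\citet[Appendix~A.3]{hayashi2026perfect} leaves open whether the full package
can be matched at non-uniform code masses.  We answer this in the setting of
his Proposition~1, where both codes have the same histogram $\nu$.  Call a code
$i$ \emph{tied} if $\nu_i=\nu_j$ for some $j\ne i$, and let $\theta(\nu)$ be
the total mass of the tied codes.

\begin{proposition}[Ties]\label{prop:ties}
Let $\nu$ be a probability vector on $[K]$.  Among pairs of configurations with
$M(C^1)=M(C^2)$ and both code histograms equal to $\nu$, the maximum of
$|\cA(C^1)-\cA(C^2)|$ is $\theta(\nu)$.  In particular, the package determines
agreement when the entries of $\nu$ are distinct.
\end{proposition}

\begin{proof}
\emph{Upper bound.}
The indicator of the set of all row and column rearrangements of $T^1$ is one
of the functions in (m6).  Hence $T^2(i,j)=T^1(\alpha(i),\beta(j))$ for some
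permutations $\alpha$ and $\beta$.  Taking row and column sums gives
$\nu_{\alpha(i)}=\nu_i=\nu_{\beta(i)}$ for all $i$.  If $i$ is not tied, then
$\alpha(i)=\beta(i)=i$, so $T^2(i,i)=T^1(i,i)$.  If $i$ is tied, both diagonal
entries lie in $[0,\nu_i]$.  Summing over $i$ gives the bound.

\emph{Attainment.}
In the parity witness take $\cD=\nu$, and let $\sigma$ permute each class of
codes of equal mass in a single cycle.  The table $T^1$ has entry $\nu_i$ at
$(i,i)$, and $T^2$ has entry $\nu_i$ at $(i,\sigma(i))$.  They differ by a
permutation of the columns, and both have row and column sums $\nu$ because
$\nu_{\sigma(i)}=\nu_i$.  This gives (m5) and (m6), and the other items match
as in Appendix~\ref{app:witness}.  The fixed points of $\sigma$ are the codes
that are not tied, so $\cA(C^1)=1$ and $\cA(C^2)=1-\theta(\nu)$.
\end{proof}

\end{document}
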